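# Separation by convex-concave functions and the limits of k-point conditions

Claude

*Autonomous unpublished manuscript*

Three questions are treated below:

(a) Conditions of Mazur–Orlicz type for inserting a convex-concave function between two given functions.

(b) The number of points which such conditions must involve at a time.

(c) The error committed when this number is kept fixed.

Ad (a). Altman [1] extended the separation theorems of Mazur–Orlicz [12] and Mil'man [13] to mappings. He applied the same technique to conjugate functions and, through them, to convex-concave functions ([1], section 8). His separators, however, are always linear. We ask how much of the theory survives when the separator itself is convex-concave. The closest result known to us is due to Krivchenko, Gasnikov and Kovalev ([10], Theorem 3.2). They characterize convex-concave interpolation by inequalities on pairs of points, when subgradients are prescribed together with the values. In a separation problem no subgradients are given.

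Ad (b). Condition (10) of [1] refers to arbitrary finite systems of points. For mappings into finite-dimensional spaces, Carathéodory's theorem bounds the number of terms needed. Likewise, the existence of a convex separator (Baron–Matkowski–Nikodem [3]) or an affine one (Behrends–Nikodem [4]) in $n$ variables is decided on $n+2$ points at a time. Related questions for hulls defined by separately convex functions are studied in [11].

Ad (c). Let $a,b\colon C\times D\to[0,1]$, where $C$ and $D$ are convex sets. Suppose that on any $k$ points some convex-concave $K\colon C\times D\to[0,1]$ satisfies $a\le K\le b$. Let $\gamma_k(C,D)$ be the least $\gamma\ge0$ for which this always yields one such function with $a-\gamma\le K\le b+\gamma$ everywhere. Trivially $\gamma_k\le 1/2$. One might expect that, in a fixed dimension, $\gamma_k$ at least tends to zero. We shall see that this fails already on a three-dimensional cube.

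For convex polytopes $C$ and $D$ of dimensions $n$ and $m$ there are exactly three cases:

| Dimensions | Error of the $k$-point condition |
|---|---|
| $n=0$ or $m=0$ | $\gamma_k=0$ for $k\ge n+m+2$ (the known case) |
| $n=m=1$ | $\dfrac1{4k-2}\le\gamma_k\le\dfrac1{2k}$ for every $k$ |
| $n,m\ge1$ and $n+m\ge3$ | $\gamma_k\ge\dfrac1{252}$ for every $k$ |

Section 2 contains the necessary and sufficient condition asked for in (a). It holds for convex sets in arbitrary linear spaces.

Section 3 gives the second line of the table, and section 4 gives the third, which is the main result. The hypothesis in (c) implies every necessary condition on the values at $k$ points. Hence these lower bounds apply to all such conditions, whatever their form.

In section 5 we prove that $\gamma_{n+2}\le m/(2m+2)$ for all convex sets of dimensions $n$ and $m$. For even $n\ge4$ and $m\ge1$ we exhibit convex bodies on which no larger $k$ lowers this bound by more than $1/n$.

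All spaces are real. The standard facts we use are stated in the Appendix.

**1. Separation problem.** Let $C,D$ be non-empty convex subsets of linear spaces. Denote by $S(C,D)$ the set of functions $K\colon C\times D\to[0,1]$ which are convex in $x\in C$ and concave in $u\in D$.

A pair $a,b\colon C\times D\to[0,1]$ is called *$k$-separable* if for every set of at most $k$ points there is $K\in S(C,D)$ with $a\le K\le b$ on that set. Put

$$d(a,b)=\inf\{\gamma\ge0:\ a-\gamma\le K\le b+\gamma\ \text{ for some }K\in S(C,D)\}.$$

Then $\gamma_k(C,D)$ is the supremum of $d(a,b)$ over all $k$-separable pairs. Replacing $K$ by $1-K$ and exchanging the variables shows that $\gamma_k(C,D)=\gamma_k(D,C)$.

A point $P=(x_P,u_P)$ at which the condition $K\ge a$ is considered will be called a *lower node*. A point $Q=(x_Q,u_Q)$ at which $K\le b$ is considered is an *upper node*. In the examples we specify $a$ at finitely many lower nodes and $b$ at finitely many upper nodes. Elsewhere $a=0$ and $b=1$.

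LEMMA 1. *Let finitely many nodes be given. Suppose that each lower node $P$ carries an affine function $f_P\ge0$ on $C$, each upper node $Q$ carries an affine function $f_Q\ge0$ on $D$, and*

$$f_P(x_Q)+f_Q(u_P)\ge1\quad\text{for all }P,Q.\tag{1}$$

*Then some $K\in S(C,D)$ satisfies $K(P)\ge1-f_P(x_P)$ and $K(Q)\le f_Q(u_Q)$ for all $P,Q$.*

Proof. We use a bounded variant of the construction in [10]. Put

$$K(x,u)=\sup\sum_P t_P\,[1-f_P(x)],$$

where the supremum is over all convex combinations $u=t_0u_0+\sum_Pt_Pu_P$ with $u_0\in D$. Clearly $0\le K\le1$ and $K(P)\ge 1-f_P(x_P)$.

As a supremum of affine functions, $K$ is convex in $x$. Representations of two points of $D$ can be mixed, so $K$ is concave in $u$. Finally, (1) and $f_Q(u_0)\ge0$ give

$$\sum_Pt_P[1-f_P(x_Q)]\le\sum_Pt_Pf_Q(u_P)\le f_Q(u).$$

Thus $K(x_Q,u)\le f_Q(u)$. ∎

A *grid* is a set $X_0\times U_0$ with non-empty finite $X_0\subset C$ and $U_0\subset D$. We write $C_0,D_0$ for the convex hulls of $X_0,U_0$. Every point of a grid is counted twice, once as a lower node and once as an upper node.

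LEMMA 2. (i) *Suppose that for every grid some $K_0\in S(C_0,D_0)$ satisfies $a-\gamma\le K_0\le b+\gamma$ on the grid. Then some $K\in S(C,D)$ satisfies these inequalities everywhere.*

(ii) *Let $\dim C=n$, $\dim D=m$, let $(a,b)$ be $k$-separable, and fix a grid. Then its nodes $\nu$ carry non-empty compact convex sets $F_\nu$ with the following properties:*

- *$F_P$ consists of affine functions $f\ge0$ on $C_0$ with $f(x_P)=1-a(P)$, and $\dim F_P\le n$.*
- *$F_Q$ consists of affine functions $f\ge0$ on $D_0$ with $f(u_Q)=b(Q)$, and $\dim F_Q\le m$.*
- *Every set $\Sigma$ of at most $k$ nodes has a solution, that is, a choice of $f_\nu\in F_\nu$, $\nu\in\Sigma$, satisfying* (1) *for $P,Q\in\Sigma$.*

Proof. (i) Extend each $K_0$ by zero. Order the grids by inclusion and take a cluster point in the compact space $[0,1]^{C\times D}$. Each required inequality, including each inequality of convexity or concavity, holds for all sufficiently large grids. It therefore holds for the cluster point.

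(ii) Given $\Sigma$, choose $K\in S(C,D)$ with $a\le K\le b$ at its points. Let $P\in\Sigma$. The convex envelope on $C_0$ of $K(\cdot,u_P)|_{X_0}$ is polyhedral and agrees with $K(\cdot,u_P)$ on $X_0$. So it has an affine minorant $l$ which is exact at $x_P$. Put $f_P=1-l+K(P)-a(P)$. Then

$$f_P(x_P)=1-a(P),\qquad f_P\ge1-K(\cdot,u_P)\ge0\ \text{ on }X_0.$$

In the same way we get $f_Q$ with $f_Q(u_Q)=b(Q)$ and $f_Q\ge K(x_Q,\cdot)\ge0$ on $U_0$. Adding the two inequalities at $(x_Q,u_P)$ gives (1).

Make this choice once for each $\Sigma$, and let $F_\nu$ be the convex hull of the finitely many functions assigned to $\nu$. The dimension bounds hold because one value of these functions is fixed. ∎

**2. The separation theorem for convex-concave functions.** A *balanced system* consists of finitely many nodes and of numbers

$$t_{PQ}\ge0,\qquad t_P\ge\sum_Qt_{PQ},\qquad t_Q\ge\sum_Pt_{PQ}$$

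such that, for all $P$ and $Q$,

$$\begin{aligned}t_Px_P-\sum_Qt_{PQ}x_Q&\in\Big(t_P-\sum_Qt_{PQ}\Big)C,\\ t_Qu_Q-\sum_Pt_{PQ}u_P&\in\Big(t_Q-\sum_Pt_{PQ}\Big)D.\end{aligned}\tag{2}$$

Its *excess* is the number

$$\Delta=\sum_{P,Q}t_{PQ}-\sum_Pt_P[1-a(P)]-\sum_Qt_Q\,b(Q).$$

THEOREM 1. *Let $a,b\colon C\times D\to[0,1]$. There is $K\in S(C,D)$ with $a\le K\le b$ if and only if $\Delta\le0$ for every balanced system. Moreover, every balanced system satisfies*

$$\Delta\le d(a,b)\Big(\sum_Pt_P+\sum_Qt_Q\Big).\tag{3}$$

Proof. Let $K\in S(C,D)$. Then $1-K$ is non-negative and concave in $x$, and $K$ is non-negative and concave in $u$. By (2),

$$t_P[1-K(P)]\ge\sum_Qt_{PQ}[1-K(x_Q,u_P)],\qquad t_QK(Q)\ge\sum_Pt_{PQ}K(x_Q,u_P).$$

Add all these inequalities and use $a-\gamma\le K\le b+\gamma$. This gives (3), and hence the necessity.

For the sufficiency fix a grid. Consider the finite system of linear inequalities for affine functions $f_P$ on $C_0$ and $f_Q$ on $D_0$ which consists of (1) and

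$$-f_P(x_P)\ge a(P)-1,\qquad -f_Q(u_Q)\ge-b(Q),\qquad f_P|_{X_0}\ge0,\qquad f_Q|_{U_0}\ge0.$$

Suppose it has no solution. By Farkas' lemma, some non-negative combination of these inequalities has an identically vanishing left side and a positive right side. Call the multipliers of the first three groups $t_{PQ},t_P,t_Q$. The vanishing of the left side shows that they form a balanced system. The right side is its excess, which contradicts the hypothesis.

So the system is solvable, and Lemmas 1 and 2(i) give $K$. ∎

Remark 1. Let $C=D=[0,1]$ and take a closed polygon whose sides are alternately horizontal and vertical. Give each corner the weight 1 and the midpoint of each side the weight 2. The condition $\Delta\le0$ says that the sum of $a$ over the horizontal midpoints is at most the sum of $b$ over the vertical midpoints.

**3. The case of two real variables.** Here each inequality (1) contains two real unknowns. Bounds for such systems can be propagated along chains (cf. Shostak [15]). We average the bounds obtained after $1,\dots,k$ steps.

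THEOREM 2. *For $C=D=[0,1]$ and every $k\ge1$,*

$$\frac1{4k-2}\le\gamma_k(C,D)\le\frac1{2k}.$$

Proof. *The upper bound.* Let $(a,b)$ be $k$-separable. Fix a grid and apply Lemma 2(ii). Each $F_\nu$ is a segment or a point, and we order it by slope.

If $\nu\in\Sigma$ and $|\Sigma|\le k$, the $\nu$-components of the solutions on $\Sigma$ form a non-empty closed subsegment $F_\nu(\Sigma)$. For $1\le r\le k$ consider all $\Sigma\ni\nu$ with $|\Sigma|\le r$. Let $f^-_{\nu,r}$ be the greatest left end-point of the segments $F_\nu(\Sigma)$, and let $f^+_{\nu,r}$ be their least right end-point. Put

$$f_\nu=\frac1{2k}\sum_{r=1}^k\big(f^-_{\nu,r}+f^+_{\nu,r}\big)\in F_\nu.$$

Fix $P$ and $Q$. Evaluation at $x_Q$ is monotone on $F_P$. Hence the two numbers $f^\pm_{P,r}(x_Q)$ are, in some order,

$$L_r=\max_\Sigma\ \min_{f\in F_P(\Sigma)}f(x_Q),\qquad H_r=\min_\Sigma\ \max_{f\in F_P(\Sigma)}f(x_Q),$$

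where $\Sigma\ni P$ and $|\Sigma|\le r$. Define $L'_r,H'_r$ in the same way from $F_Q$ and evaluation at $u_P$. All these numbers are non-negative.

Let $r<k$ and choose $\Sigma\ni Q$ attaining $H'_r$. By (1), the $P$-component of any solution on $\Sigma\cup\{P\}$ is at least $1-H'_r$ at $x_Q$. Thus $L_{r+1}+H'_r\ge1$. Symmetrically, $L'_{r+1}+H_r\ge1$. Summing over $r=1,\dots,k-1$, we obtain

$$f_P(x_Q)+f_Q(u_P)\ge1-\frac1k.$$

The functions $f_\nu+1/(2k)$ therefore satisfy (1). Lemmas 1 and 2(i) give $d(a,b)\le1/(2k)$.

*The lower bound.* Let $M,N$ be large and put $z_i=M^{i-N-1}$ for $0\le i\le N+1$. Take the nodes

$$P_i=\Big(\frac{z_{i-1}+z_i}2,\ z_i\Big),\qquad Q_i=\Big(z_i,\ \frac{z_i+z_{i+1}}2\Big),\qquad 1\le i\le N.$$

They are distinct points. Arrange them in the sequence $P_1,Q_1,P_2,\dots,Q_N$. With $\delta=1/(2k-1)$, set

$$1-a(P_i)=b(Q_i)=\beta=\frac{1-\delta}2+\frac2M.$$

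A set of at most $k$ nodes splits into maximal runs of consecutive nodes. To the $l$-th node of a run assign the function

$$f(z)=(l-1)\delta+\Big[1-(2l-1)\delta+\frac1M\Big]\frac z\zeta,$$

where $\zeta=z_i$ for $P_i$ and $\zeta=z_{i+1}$ for $Q_i$. The bracket is at least $1/M$, since $l\le k$. At the node's own coordinate we have $z/\zeta=(1+1/M)/2$, so there $f\le\beta$.

We check (1) for a lower and an upper node of the set. If they are consecutive, in positions $l$ and $l+1$ of a run, the earlier function is evaluated at $\zeta$ and gives at least $1-l\delta$. The later one gives at least $l\delta$. If they are not consecutive, the earlier function is evaluated at some $z\ge M\zeta$ and gives at least 1. By Lemma 1, the pair $(a,b)$ is $k$-separable.

Now put $t_{PQ}=1$ for the $2N-1$ consecutive pairs, $t_{PQ}=0$ otherwise, and $t_P=t_Q=2$. This system is balanced, and (3) yields

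$$d(a,b)\ge\frac{2N-1-4N\beta}{4N}=\frac\delta2-\frac2M-\frac1{4N}.$$

Let $M,N\to\infty$. ∎

**4. The failure of k-point conditions in three variables.** With two convex variables, a lower node can tie together three values of $K$. This allows us to encode the following problem on a graph: each edge must be paid for by one of its ends, and each vertex can pay only once. The problem is solvable on a forest, and it is far from solvable when there are many more edges than vertices. Graphs without short cycles are a familiar obstacle to local linear conditions (see [2]). The difficulty here is to place such a graph in three dimensions so that distant parts of it do not interfere.

Consider a graph with vertices $1,\dots,2N$. Call a matching *nested* if any two of its edges can be written as $vw$ and $v'w'$ with $v<v'<w'<w$.

The next lemma uses a free group of projective maps close to the identity. This idea comes from Carrière–Ghys [6] and Bourgain–Yehudayoff [5]. Expanders formed by three monotone matchings are constructed in [8]. We need no expansion, and the proof is elementary.

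LEMMA 3. *For every $k$ and $\varepsilon>0$ there are $N$ and a simple graph on $\{1,\dots,2N\}$ which is the union of three nested matchings, has at least $(3-\varepsilon)N$ edges, and has no cycle of length at most $k$.*

Proof. We may assume $k\ge2$. Take a transcendental $\omega$ with $0<\omega<\min(1/2,\varepsilon/4)$, and put

$$T_1(t)=t,\qquad T_2(t)=t+\omega,\qquad T_3(t)=\frac t{1+\omega t}.$$

The matrix of a word in $T_2^{\pm1},T_3^{\pm1}$ has entries which are integer polynomials in $\omega$. If the word is the identity map, its matrix is $\pm I$, and this remains true when $\omega$ is replaced by 2. By Sanov's theorem, no non-empty reduced word is the identity map.

For $c=1,2,3$ the sequence $\lceil NT_c(i/N)\rceil$, $1\le i\le N$, has increments 0 or 1. It takes at least $(1-\omega)N-2$ values $j\in\{1,\dots,N\}$. For each such $j$ choose one corresponding $i$, and join $i$ to $2N+1-j$ by an edge of colour $c$. Each colour forms a nested matching.

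Suppose that a vertex $i\le N$ lies on a cycle with successive colours $c_1,\dots,c_{2l}$, where $2l\le k$. A double edge counts as a cycle. The maps $T_c^{\pm1}$ are Lipschitz near $[0,1]$, so for large $N$ the map

$$W=T_{c_{2l}}^{-1}T_{c_{2l-1}}\cdots T_{c_2}^{-1}T_{c_1}$$

satisfies $|W(i/N)-i/N|\le C_k/N$, with $C_k$ independent of $N$.

Successive colours differ, and two letters separated by a single $T_1^{\pm1}$ have the same exponent. Deleting the letters $T_1^{\pm1}$ therefore leaves a non-empty reduced word. So $W$ is not the identity and has at most two fixed points. There are only finitely many such words, whence the number of these vertices $i$ is $o(N)$. Delete all edges at them and take $N$ large. ∎

THEOREM 3. *Let $C,D$ be convex polytopes with $\dim C\ge2$ and $\dim D\ge1$. For every $k$ and every $0\le\gamma<1/252$ there are a $k$-separable pair $(a,b)$ and a finite subset of $C\times D$ on which no real-valued convex-concave function on $C\times D$ satisfies $a-\gamma\le K\le b+\gamma$. In particular,*

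$$\gamma_k(C,D)\ge\frac1{252}\quad\text{for every }k.$$

Proof. Since $7\gamma<1/36$, we can choose $\varepsilon\in(0,1)$ so small that $\rho=7\gamma+\varepsilon$ satisfies

$$(3-\varepsilon)(1-6\rho)>2(1+9\rho).\tag{4}$$

Take the graph of Lemma 3 and denote its edge set by $E$. The parameter $M$ below will be large. All limits refer to $M\to\infty$ with the graph fixed.

*Step 1. The points.* A *port* is a pair $\sigma=(v,c)$ of a vertex and a colour. It is *used* if an edge of colour $c$ ends at $v$, and *free* otherwise. Put

$$s(\sigma)=6v+2c,\qquad y_\sigma=\big(M^{s(\sigma)},M^{-s(\sigma)}\big),\qquad \varphi_\sigma(x)=\tfrac12\big(M^{-s(\sigma)}x_1+M^{s(\sigma)}x_2\big).$$

An edge $e$ has a *left* port $\sigma$ and a *right* port $\sigma'$, with $s(\sigma)<s(\sigma')$. Put

$$y_e=\big(M^{s(\sigma)-1},\,M^{-s(\sigma')-1}\big).$$

The numbers $s(\tau)$ are distinct even integers. Hence

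$$\varphi_\sigma(y_\sigma)=1,\qquad \varphi_\tau(y_\sigma)\ge M/2\ \text{ for }\tau\ne\sigma,\tag{5}$$

$$\varphi_\tau(y_e)\le1/M\ \text{ if }s(\sigma)\le s(\tau)\le s(\sigma'),\qquad \varphi_\tau(y_e)\ge M/2\ \text{ otherwise}.\tag{6}$$

List the used ports by increasing colour. Within one colour go from the outermost edge to the innermost, and for each edge list first its left port and then its right port. In this order give them the heights

$$u_\sigma=M^{-2|E|},\ M^{-2|E|+1},\ \dots,\ M^{-1}.$$

Put $(g_1,g_2,g_3)=(2,3,2)$. For a used port $\sigma$ of colour $c$, put $h_\sigma=2c$ if it is a left port and $h_\sigma=2c+1$ if it is a right port. The nodes and their *targets* are as follows, where $c$ is the colour of the port or edge concerned.

| Node | Position | Target |
|---|---|---|
| $P_v$, $v$ a vertex | $\big(\frac13\sum_cy_{(v,c)},\ 1\big)$ | $2$ |
| $P_\sigma$, $\sigma$ a port of the edge $e$ | $\big(\frac12(y_\sigma+y_e),\ u_\sigma\big)$ | $h_\sigma/2$ |
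| $Q_\sigma$, $\sigma$ used | $\big(y_\sigma,\ \frac12(1+u_\sigma)\big)$ | $g_c/2$ |
| $Q_\sigma$, $\sigma$ free | $(y_\sigma,\ 1)$ | $g_c$ |
| $Q_e$, $e$ an edge with ports $\sigma,\sigma'$ | $\big(y_e,\ \frac12(u_\sigma+u_{\sigma'})\big)$ | $2c$ |

The lower nodes are distinct points, and so are the upper nodes. Set $a=(\text{target}-\varepsilon)/7$ at the lower nodes and $b=(\text{target}+\varepsilon)/7$ at the upper nodes.

To place these points in $C\times D$, identify an edge of $D$ with $[0,1]$. In a two-dimensional face of $C$, take a vertex as the origin and its two edges as the positive axes. The face then lies in the quadrant $x_1,x_2\ge0$. Once $M$ is fixed, choose the units so small that the face contains all $y_\sigma$ and $y_e$.

A non-negative affine function on a face of a polytope extends to a non-negative affine function on the polytope. Indeed, add to any affine extension a large multiple of a non-negative affine function vanishing exactly on the face. So it suffices to construct the functions of Lemma 1 on the quadrant and on $[0,1]$.

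*Step 2. The pair is $k$-separable.* Let $E_0$ be a set of at most $k$ edges. We shall satisfy the conditions at all nodes except the $Q_e$ with $e\notin E_0$. This is more than is required.

The set $E_0$ is a forest. So we can assign to each of its edges one of its ends, using no vertex twice. Put $\theta_\sigma=1$ for the ports so selected, and $\theta_\sigma=0$ for all others. Then

$$\sum_c\theta_{(v,c)}\le1\ \text{ for every }v,\qquad \theta_\sigma+\theta_{\sigma'}=1\ \text{ for every }e\in E_0.\tag{7}$$

Put $\eta=M^{-1/2}$ and $A_\sigma=g_c-\theta_\sigma$. For used ports put $H_\sigma=h_\sigma-\theta_\sigma$. To the lower nodes attach the functions

$$\begin{aligned}l_v(x)&=A_{(v,2)}-\big[A_{(v,2)}-A_{(v,3)}+\eta\big]M^{-s(v,3)}x_1-\big[A_{(v,2)}-A_{(v,1)}+\eta\big]M^{s(v,1)}x_2,\\ l_\sigma(x)&=H_\sigma-\big[H_\sigma-\theta_\sigma+\eta\big]\varphi_\sigma(x).\end{aligned}$$

To the upper nodes attach

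$$\begin{aligned}q_\sigma(u)&=\theta_\sigma+(A_\sigma-\theta_\sigma)u&&(\sigma\text{ used}),\\ q_\sigma(u)&=A_\sigma&&(\sigma\text{ free}),\\ q_e(u)&=H_\sigma+\big[H_{\sigma'}-H_\sigma+\eta\big]\,u/u_{\sigma'}&&(e\in E_0).\end{aligned}$$

Every square bracket is at least $\eta$, and $A_\sigma\ge\theta_\sigma$. Thus every $l$ is at most 7 on the quadrant, and every $q$ is non-negative for $u\ge0$. Note that $\eta M\to\infty$. We claim that for all pairs of these nodes

$$l_P(x_Q)\le q_Q(u_P)+o(1).\tag{8}$$

There are four kinds of pairs.

1. *$P_v$ and $Q_\sigma$.* Here $q_\sigma(1)=A_\sigma$. If $\sigma$ is a port of $v$, then $l_v(y_\sigma)=A_\sigma+o(1)$. Otherwise $s(\sigma)>s(v,3)$ or $s(\sigma)<s(v,1)$, and $l_v(y_\sigma)\to-\infty$.

2. *$P_v$ and $Q_e$.* Here $q_e(1)\ge\eta M\to\infty$.

3. *$P_\tau$ and $Q_\sigma$.* If $\tau=\sigma$, then $l_\sigma(y_\sigma)=\theta_\sigma-\eta\le q_\sigma(u_\sigma)$. Otherwise $l_\tau(y_\sigma)\to-\infty$ by (5).

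4. *$P_\tau$ and $Q_e$*, where $e$ has colour $c$ and ports $\sigma,\sigma'$. We distinguish the positions of $\tau$ in the list.
   - If $\tau$ is $\sigma$ or $\sigma'$, then $l_\tau(y_e)\le H_\tau\le q_e(u_\tau)$.
   - If $\tau$ comes after $\sigma'$, then $q_e(u_\tau)\ge\eta M\to\infty$.
   - If $\tau$ comes before $\sigma$ and has colour $c$, it belongs to an edge enclosing $e$. Then $l_\tau(y_e)\to-\infty$ by (6).
   - If $\tau$ has a smaller colour, then $l_\tau(y_e)\le H_\tau\le2c-1\le H_\sigma\le q_e(u_\tau)$.

This proves (8). Next evaluate each function at its own node. By (5)–(7) the limiting values are

$$\begin{aligned}P_v&:\quad \tfrac13\Big(7-\sum_c\theta_{(v,c)}\Big)\ge2,\\ P_\sigma&:\quad \tfrac12(\theta_\sigma+H_\sigma)=h_\sigma/2,\\ Q_\sigma&:\quad \tfrac12(\theta_\sigma+A_\sigma)=g_c/2\ \text{ if $\sigma$ is used},\qquad g_c\ \text{ if $\sigma$ is free},\\ Q_e&:\quad \tfrac12(H_\sigma+H_{\sigma'})=2c.\end{aligned}$$

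So the targets are met in the limit. There are only finitely many sets $E_0$. Hence one sufficiently large $M$ ensures, for all of them, that the non-negative functions

$$f_P=1-\frac{l_P-\varepsilon/2}{7},\qquad f_Q=\frac{q_Q}7$$

satisfy (1), $f_P(x_P)\le1-a(P)$ and $f_Q(u_Q)\le b(Q)$. By Lemma 1 the pair $(a,b)$ is $k$-separable.

*Step 3. There is no approximate separator.* Suppose that a real-valued convex-concave $K$ satisfies $a-\gamma\le K\le b+\gamma$ at the nodes. Put $L=7K$, and write $w_\sigma=L(y_\sigma,u_\sigma)$ for used ports.

Convexity at $P_v$ gives

$$\sum_cL(y_{(v,c)},1)\ge6-3\rho.$$

For a used port, concavity at $Q_\sigma$ gives $L(y_\sigma,1)+w_\sigma\le g_c+2\rho$. For a free port, $L(y_\sigma,1)\le g_c+\rho$. Since $g_1+g_2+g_3=7$, it follows that

$$\sum_{\sigma\text{ a used port of }v}w_\sigma\le1+9\rho.\tag{9}$$

Now let $e$ be an edge of colour $c$ with ports $\sigma,\sigma'$. Convexity at $P_\sigma$ and $P_{\sigma'}$ gives

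$$w_\sigma+L(y_e,u_\sigma)\ge2c-2\rho,\qquad w_{\sigma'}+L(y_e,u_{\sigma'})\ge2c+1-2\rho.$$

Concavity at $Q_e$ gives $L(y_e,u_\sigma)+L(y_e,u_{\sigma'})\le4c+2\rho$. Therefore

$$w_\sigma+w_{\sigma'}\ge1-6\rho.\tag{10}$$

Summing (9) over the vertices and (10) over the edges, we obtain $|E|(1-6\rho)\le2N(1+9\rho)$. As $|E|\ge(3-\varepsilon)N$, this contradicts (4). ∎

Remark 2. The nodes in these examples approach the boundary as $k$ grows, and this cannot be avoided. Suppose that $a=0$ and $b=1$ outside a fixed compact subset of the relative interior of $C\times D$. The family $S(C,D)$ is equicontinuous on that subset. Split the subset into $J$ pieces on which all these functions oscillate by at most $\varepsilon$. In each piece test one point where $a$ is within $\varepsilon$ of its supremum and one where $b$ is within $\varepsilon$ of its infimum. Then $2J$-separability gives $d(a,b)\le2\varepsilon$.

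**5. The bound in higher dimensions.** Although exact separation is lost, the classical number $n+2$ still gives separation up to a factor.

THEOREM 4. *Let $C,D$ be convex sets of dimensions $n,m$, and let $(a,b)$ be $(n+2)$-separable. Then some $K\in S(C,D)$ satisfies*

$$\frac a{m+1}\le K\le b.$$

*Moreover, $\gamma_{n+2}(C,D)\le m/(2m+2)$.*

Proof. Fix a grid and apply Lemma 2(ii). By the Minkowski–Radon theorem, each $F_Q$ contains a function $\bar f_Q$ with $(m+1)\bar f_Q-f\in mF_Q$ for all $f\in F_Q$. The elements of $F_Q$ are non-negative, so $f\le(m+1)\bar f_Q$ on $D_0$.

For fixed $P$ consider the convex sets

$$\{f\in F_P:\ f(x_Q)+(m+1)\bar f_Q(u_P)\ge1\},$$

one for each $Q$. Any $n+1$ or fewer of them have a common point, because $P$ together with the corresponding upper nodes has a solution. By Helly's theorem some $f_P$ belongs to all of them.

For $0\le\lambda\le m/(m+1)$ the functions

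$$\frac{f_P+m}{m+1}-\lambda,\qquad \bar f_Q+\lambda$$

are non-negative and satisfy (1). Lemmas 1 and 2(i) give $K\in S(C,D)$ with

$$\frac a{m+1}+\lambda\le K\le b+\lambda.$$

Take $\lambda=0$ for the first assertion. For the second take $\lambda=m/(2m+2)$ and use $a\le1$. ∎

For $m=0$ this is exact convex separation, as in [3]. Together with Theorems 2 and 3 and the symmetry of $\gamma_k$, it proves the table in the introduction. We now show that, for fixed $m$ and large $n$, the bound of Theorem 4 is nearly optimal even if arbitrarily many points are tested.

THEOREM 5. *Let $n=2r\ge4$ and $m\ge1$. Let $C$ be the convex hull of the curve $\mu(t)=(t,t^2,\dots,t^n)$, $0\le t\le1$, and let $D$ be an $m$-dimensional simplex. Then for every $k\ge n+2$,*

$$\frac m{2m+2}-\frac1n\le\gamma_k(C,D)\le\frac m{2m+2}.$$

Proof. Only the lower bound remains to be proved. The free product of $m+1$ cyclic groups $G_0,\dots,G_m$ of order $r$ is residually finite. Choose a finite quotient $\Gamma$ in which no non-empty reduced word of at most $k$ factors becomes the identity.

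Join each $g\in\Gamma$ to the cosets $gG_0,\dots,gG_m$. In this bipartite graph the elements have degree $m+1$ and the cosets have degree $r$. There is no cycle of length at most $k$, since it would give an excluded relation.

Choose distinct numbers $z_g\in[0,1]$. Let $d_0,\dots,d_m$ be the vertices of $D$ and let $\bar d$ be its centroid. For an element $g$ and a coset $R$ of $G_c$ put

$$Q_g=\big(\mu(z_g),\,\bar d\,\big),\qquad P_R=\Big(\frac1r\sum_{g\in R}\mu(z_g),\ d_c\Big),$$

$$b(Q_g)=\frac1{m+1},\qquad a(P_R)=1-\frac1r.$$

Affine functions on $C$ correspond to polynomials of degree at most $2r$ on $[0,1]$. The polynomial $\Pi_R(t)=\prod_{g\in R}(t-z_g)^2$ vanishes at $z_g$ exactly when $g\in R$. In particular, the nodes are distinct points.

Any $k$ nodes span a forest. Assign each of its edges to one of its ends, using no node twice. Start with $f_{Q_g}=0$ and $f_{P_R}=\Lambda\Pi_R$, where $\Lambda$ is so large that (1) holds whenever $g\notin R$. Then treat each edge $(R,g)$ of the forest as follows.

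- If it is assigned to $g$ and $R$ is a coset of $G_c$, let $f_{Q_g}$ be the barycentric coordinate belonging to $d_c$.
- If it is assigned to $R$, add to $f_{P_R}$ the square of the polynomial of degree $r-1$ which equals 1 at $z_g$ and 0 at the other $z_h$, $h\in R$.

Now (1) holds for all pairs of the chosen nodes. Also $f_P(x_P)\le1/r$ and $f_Q(u_Q)\le1/(m+1)$. By Lemma 1 the pair is $k$-separable.

Finally put $t_{PQ}=1$ on all edges of the whole graph, $t_{PQ}=0$ otherwise, $t_P=r$ and $t_Q=m+1$. This system is balanced, and $\sum t_{PQ}=\sum t_P=\sum t_Q$. By (3),

$$d(a,b)\ge\frac12\Big(1-\frac1r-\frac1{m+1}\Big)=\frac m{2m+2}-\frac1n.\qquad∎$$

Remark 3. Theorem 2 determines $\gamma_k$ on the square within a factor of 2, and the constant $1/252$ in Theorem 3 is not claimed to be optimal. The proof of Theorem 3 uses a corner of $C$. We do not know whether $\gamma_k(C,D)\to0$ when $C$ is a disc and $D$ is a segment.

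## APPENDIX

**Farkas' lemma.** A finite system of linear inequalities $L_i(z)\ge c_i$ has no solution if and only if there are $t_i\ge0$ with $\sum t_iL_i=0$ and $\sum t_ic_i>0$.

**Helly's theorem** (see [7]). A finite family of convex sets in an affine space of dimension at most $n$ has a common point if every subfamily of at most $n+1$ sets has one.

**The Minkowski–Radon theorem** (see [7]). A non-empty compact convex set $F$ of dimension at most $m$ contains a point $\bar f$ such that $(m+1)\bar f-f\in mF$ for every $f\in F$.

**Sanov's theorem** [14]. The matrices $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group. In particular, no non-empty reduced word in them equals $\pm I$.

**Residual finiteness** (see [9]). Given finitely many non-trivial elements of a free product of finite groups, there is a homomorphism onto a finite group which sends none of them to the identity.

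**Forests.** The edges of a finite forest can be assigned to their ends so that no vertex is used twice. Choose a root in each component and assign each edge to its end farther from the root.
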